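# Uniform convergence over time of a nested particle filter with rare restarts for ergodic state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested particle filter of Crisan and Míguez with $N$ parameter particles and at most polynomially many state particles. Each parameter particle is jittered with probability $N^{-\alpha}$, $0<\alpha<1$, and a fixed fraction of these moves restart from the prior. We assume that the data come from the model, that a Lyapunov condition and matching likelihood bounds hold, and that the true observation process forgets its initial state, at any speed. We prove that the $L_p$ error, averaged over the data, vanishes uniformly over time for every bounded function of the parameter that can be identified by exponentially powerful tests. This holds for almost every true parameter under an arbitrary prior, and for every true parameter in the Kullback–Leibler support of the prior. No compactness, continuity, transition densities or filter stability are assumed. For identifiable Feller models with a compact parameter space and a signal that is ergodic in total variation, the joint posterior of parameter and state is also approximated uniformly over time. The results are qualitative: we give no rate in $N$.

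## 1 Introduction

A recursive method for Bayesian inference is useful on a long data stream only if its error stays small at a fixed cost per observation. We investigate when the nested particle filter of [4, 5] has this property.

### 1.1 Background

Consider a hidden Markov signal $X_t$ and observations $Y_t$ whose law depends on a static parameter. The nested filter runs a population of parameter values, each with its own bootstrap filter, and occasionally perturbs, or *jitters*, these values. In contrast with SMC$^2$ [3], it never revisits old data.

Crisan and Míguez [4] state two theorems for this algorithm: convergence uniformly over time, and identification of the parameter. Their first assumption is that Bayesian updating forgets the prior, uniformly over all pairs of priors. However, Bayes' rule leaves point masses unchanged, so this assumption fails whenever the parameter space has two points. They also assume a compact parameter space, Lipschitz dependence on the parameter, uniformly mixing transitions and likelihoods bounded away from zero. The last two conditions exclude their own numerical example, a Lorenz system observed in Gaussian noise.

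Uniform mixing is hard to remove even when the parameter is known. It underlies the classical estimates of [6, 8]. Beyond that setting, van Handel [19] proved consistency of time averages, and [9, 20] control asymptotic variances. Del Moral and Gerber [7] recently obtained bounds on non-compact spaces, under conditions in which the likelihood confines the state and the observation record is suitably restricted.

For unknown parameters, Papavasiliou [15] studied a related two-layer scheme under mixing conditions. Chen, Gerber, Andrieu and Douc [2] proved consistency of exact filters with artificial parameter dynamics, but their particle error bounds have constants whose growth in time is unknown.

The theory of the *exact* posterior needs much less. Following Schwartz [16], it is consistent when suitable tests exist and the prior charges Kullback–Leibler neighbourhoods of the truth; see [11] for hidden Markov models.

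### 1.2 Contributions

We prove a theorem of Schwartz's type for the nested filter, uniformly over time. We make one change to the algorithm: when a parameter is jittered, some of its state particles are redrawn from the initial law. Injecting fresh particles is a familiar heuristic in robot localisation [17].

The usual proof of uniform convergence balances an exponentially growing Monte Carlo error against the forgetting of the exact filter. We replace it by three steps.

- We show that freshly drawn particles attain the optimal exponential growth rate of the likelihood for $A\log N$ steps, for *every* constant $A$. This is long enough to overcome their initial share $N^{-\alpha}$ of the population.
- We deduce that the particle cloud is tight, uniformly over time.
- We eliminate wrong parameter values according to the time elapsed since their last jitter.

The combination of equipartition with exponential tests comes from the analysis of maximum likelihood in [10]. The multiplicative drift condition is of the type used in [20]. Our main estimate is a truncated second moment argument, as for branching random walks. Its cost $\log(1/\epsilon)$, for jittering probability $\epsilon$, is analogous to the switching cost in [13].

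### 1.3 Organisation of the paper

Sections 2 and 3 describe the models and the algorithm. Section 4 summarises the results and Section 5 contains the analysis. Section 6 gives two applications and a counterexample, and Section 7 concludes. Tests are constructed in the Appendix.

## 2 Background

### 2.1 Notation

We write $(f,\mu)=\int f\,d\mu$ and $y_{s:t}=(y_s,\dots,y_t)$. For probability measures, $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The $L_p$ norm of a random variable is $\|\cdot\|_p$, with $1\le p<\infty$. "With high probability" (w.h.p.) means with probability tending to one, and $O_P$, $o_P$ have their usual meaning. Unnumbered constants $C$ may change from line to line.

### 2.2 State-space Markov models in discrete time

The parameter space $D_\theta$, the state space $\mathcal X$ and the observation space $\mathcal Y$ are standard Borel. Given $\theta$,

$$X_0\sim\tau_0,\qquad X_t\sim\tau_\theta(\cdot|X_{t-1}),\qquad Y_t\sim g_\theta(y|X_t)\lambda(dy),\quad t\ge1,$$

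where $\lambda$ is $\sigma$-finite and all kernels are jointly measurable. The prior on $D_\theta$ is $\mu_0$. The joint posterior of $(\theta,X_t)$ given $Y_{1:t}$ is $\Pi_t$, and its parameter marginal is $\mu_t$.

Let $\mathbb P_{\theta,\nu}$ be the law of the model with $X_0\sim\nu$, and let $p_{\theta,\nu}(y_{1:k})$ be the density of $Y_{1:k}$ under it. An empty sequence has density 1. In subscripts we write $x$ for $\delta_x$, and we omit $\theta$ when it equals the true value $\theta_*$.

The data have law $\mathbb P_{\tau_0}$. The symbols $\mathbb P$, $E$ and $\|\cdot\|_p$ refer to the data and the algorithm jointly.

## 3 Nested particle filtering algorithm

Fix $\epsilon\in(0,1)$, a Markov kernel $\bar\kappa$ on $D_\theta$ and a restart probability $\gamma\in[0,1]$. Put $J(\cdot|x)=(1-\gamma)\delta_x+\gamma\tau_0$.

**Algorithm 1.**

1. *Initialisation.* Independently draw $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$, for $i\le N$ and $j\le M$.
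2. *Recursive step $t\ge1$.*

   (a) Independently for each $i$:
   - With probability $\epsilon$, jitter: move the parameter by $\bar\kappa$ and each of its state particles by $J$. Jittered or not, call the parameter $\bar\theta_t^{(i)}$.
   - Move each state particle by $\tau_{\bar\theta_t^{(i)}}$, obtaining $\bar x_t^{(i,j)}$.
   - Compute the weights $g_{\bar\theta_t^{(i)}}(Y_t|\bar x_t^{(i,j)})$ and their mean $u_t^{(i)}$ over $j$. Resample the $M$ state particles multinomially with these weights.

   (b) Resample the $N$ parameters, each together with its state particles, multinomially with weights $u_t^{(i)}$. Call the result $\theta_t^{(i)},x_t^{(i,j)}$.

For $\gamma=0$ this is the recursion of [4], although we do not require $\bar\kappa$ to be centred. For $t\ge1$, let $\Pi_t^N$ be the empirical measure of the $NM$ pairs $(\theta_t^{(i)},x_t^{(i,j)})$, with parameter marginal $\mu_t^N$. The estimated likelihood of $Y_{s+1:t}$ is

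$$Z^N_{s:t}=\prod_{r=s+1}^t\frac1N\sum_{i=1}^Nu_r^{(i)}.$$

Let $\mathcal F_t$ be generated by $Y_{1:t}$ and all draws up to the end of step $t$. We count the initialisation as part of step 1. Thus $\mathcal F_0$ is trivial, and we set $\Pi_0^N=\mu_0\otimes\tau_0$.

## 4 Summary of theoretical results

The assumptions, stated precisely in Section 5.1, are:

1. a Lyapunov condition, with matching bounds on the likelihood;
2. the true observation process forgets its initial state;
3. $\theta_*$ lies in the Kullback–Leibler support of $\mu_0$, or outside a certain $\mu_0$-null set;
4. $\epsilon=N^{-\alpha}$ with $0<\alpha<1$, $M$ is at most polynomial in $N$, and the jitter dominates a multiple of the prior.

**Result 1** (Theorem 2). Under these assumptions,
$$\lim_{N\to\infty}\sup_{t\ge1}\|(f,\mu_t^N)-(f,\mu_t)\|_p=0$$
for every bounded $f$ whose value at $\theta_*$ can be identified by exponentially powerful tests.

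**Result 2** (Theorem 3). Suppose also that the model is Feller and identifiable, that $D_\theta$ and the level sets of the Lyapunov function are compact, and that the true signal is ergodic in total variation, uniformly on those level sets. Then the same conclusion holds for $\Pi_t^N$ and every bounded continuous function of $(\theta,x)$.

## 5 Uniform convergence over time

### 5.1 Assumptions

**A.1.** There are finite measurable functions $V,U\ge0$ and constants $\rho\in(0,1)$ and $a,b>0$ such that $(e^V,\tau_0)<\infty$ and, for all $\theta,x,y$,

$$(e^V,\tau_\theta(\cdot|x))\le e^{\rho V(x)+b},\qquad e^{-aV(x)-U(y)}\le g_\theta(y|x)\le1,$$
$$\int U(y)g_\theta(y|x)\lambda(dy)\le a(1+V(x)).$$

The constant $a$ may be large, so Gaussian likelihoods are allowed with quadratic $V$. By Jensen's inequality, $(V,\tau_\theta(\cdot|x))\le\rho V(x)+b$. Hence $EV(X_t)$ and $EU(Y_t)$ are bounded in $t$, and $V$ has mean at most $b/(1-\rho)$ under any invariant law.

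**A.2.** The kernel $\tau_{\theta_*}$ has an invariant probability $\pi$ and, as $m\to\infty$,

$$\beta(m)=\sup_{s\ge0}E\,\big\|\mathbb P_{X_s}(Y_{m+1:\infty}\in\cdot)-\mathbb P_\pi(Y_{1:\infty}\in\cdot)\big\|\to0.$$

This concerns only $\theta_*$. Given A.1, a sufficient condition is

$$\lim_{m\to\infty}\sup_{V(x)\le R}\|\tau_{\theta_*}^m(\cdot|x)-\pi\|=0\quad\text{for every }R.\tag{1}$$

Let $K_k(\theta)$ be the relative entropy of the law of $(X_{1:k},Y_{1:k})$ under $\mathbb P_{\tau_0}$ with respect to its law under $\mathbb P_{\theta,\tau_0}$.

**A.3.** At least one of the following holds:

- (i) $\mu_0\{\theta:\limsup_kK_k(\theta)/k<\delta\}>0$ for every $\delta>0$;
- (ii) $\theta_*\notin\mathcal N$, where $\mathcal N$ is the $\mu_0$-null set constructed in the proof of Lemma 4.

The set $\mathcal N$ does not depend on the algorithm. For every prior, A.3 holds at almost every $\theta_*$.

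**A.4.** We have $\epsilon=N^{-\alpha}$ with $0<\alpha<1$, and $M=M_N\ge1$ satisfies $\log M=O(\log N)$. The kernels $\bar\kappa$ and $J$ are fixed and, for some $\eta\in(0,1)$ and all $\theta,x$,

$$\bar\kappa(\cdot|\theta)\ge\eta\mu_0,\qquad\int J(dx'|x)\tau_\theta(\cdot|x')\ge\eta\int\tau_0(dx')\tau_\theta(\cdot|x').$$

The second inequality is automatic if $\gamma\ge\eta$. It also holds with $\gamma=0$ under the one-step version of the mixing assumption in [4].

**Definition 1.** A measurable set $B\subset D_\theta$ is *testable* if there are $c,C>0$ and sets $A_k\subset\mathcal Y^k$ such that $\mathbb P_\pi(Y_{1:k}\in A_k)\to1$ and

$$\mathbb P_{\theta,x}(Y_{1:k}\in A_k)\le Ce^{V(x)-ck}\quad\text{for all }\theta\in B,\ x\in\mathcal X,\ k\ge1.$$

A bounded measurable function $f$ on $D_\theta$ is *identified* if $\{|f-f(\theta_*)|\ge\delta\}$ is testable for every $\delta>0$.

Finite unions of testable sets are testable: intersect the sets $A_k$. Proposition 1 gives sufficient conditions for testability. **We assume A.1–A.4 throughout Section 5.**

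### 5.2 Auxiliary results

Each particle has an ancestral line, which records its past parameters, states and jitters. The *reference chain* $\zeta_t$ describes one such line without resampling: with probability $\epsilon$ it is jittered, and then its state moves by $\tau_\theta$. We write $\tilde E_\chi$ for expectation over this chain, started from a law $\chi$ with the data held fixed. We also write $g_t=g_{\theta_t}(Y_t|x_t)$.

Let $F\ge0$ be a function of $\zeta_{s+1:t}$, possibly depending on $\mathcal F_s$ and the data $Y$. Let $(F,\Pi_t^N)$ denote its average over the ancestral lines at time $t$. Put

$$b_j=\tilde E\Big[F\prod_{i=j+1}^tg_i\,\Big|\,\zeta_{s:j}\Big],\qquad\mathsf m=\tilde E_{\Pi_s^N}\Big[F\prod_{i=s+1}^tg_i\Big].$$

The first identity below is the usual unbiasedness property [6]. Of our assumptions, the lemma uses only $0<g\le1$.

**Lemma 1.** *We have $E[Z^N_{s:t}(F,\Pi_t^N)|\mathcal F_s,Y]=\mathsf m$. For bounded $F$ and $R,u>0$,*

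$$\mathbb P\Big(|Z^N_{s:t}(F,\Pi_t^N)-\mathsf m|>u,\ \max_{s<j\le t}Z^N_{s:j-1}\|b_j\|_\infty\le R\,\Big|\,\mathcal F_s,Y\Big)\le\frac{2(t-s)R\,\mathsf m}{Nu^2}.\tag{2}$$

*If $F\le1$, the condition on the maximum always holds with $R=1$.*

**Proof.** Condition on $Y$ and set $\mathcal M_j=Z^N_{s:j}(b_j,\Pi_j^N)$. Let $\omega_i$ be $u_j^{(i)}$ times the average of $b_j$ over the $i$th filter after its inner resampling.

Given $\mathcal F_{j-1}$, the $\omega_i$ are independent and lie in $[0,\|b_j\|_\infty]$. Averaging first over the inner resampling and then over the moves shows that their mean $\bar\omega$ has expectation $(b_{j-1},\Pi^N_{j-1})$.

Given the outcome of step 2(a), the variable $Z^N_{j-1:j}(b_j,\Pi_j^N)$ is an average of $N$ independent variables in the same interval, with expectation $\bar\omega$. Hence $\mathcal M$ is a martingale with $\mathcal M_s=\mathsf m$, and

$$\operatorname{Var}(\mathcal M_j|\mathcal F_{j-1},Y)\le\frac2N\,Z^N_{s:j-1}\|b_j\|_\infty\,\mathcal M_{j-1}.$$

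Stop it at the first $j$ with $Z^N_{s:j}\|b_{j+1}\|_\infty>R$ and apply Chebyshev's inequality. For unbounded $F$, the identity follows by monotone convergence. $\Box$

Call a family $\mathcal V$ of laws on $\mathcal X$ *regular* if $\sup_{\mathcal V}(V,\nu)<\infty$ and

$$\sup_{\nu\in\mathcal V}\|\mathbb P_\nu(Y_{m+1:\infty}\in\cdot)-\mathbb P_\pi(Y_{1:\infty}\in\cdot)\|\to0.$$

The next lemma is a uniform version of an absolute continuity argument in [18].

**Lemma 2.** *For a regular family and $\delta>0$, there is $C$ such that $\mathbb P_\nu(Y\in A)\le C\,\mathbb P_{\nu'}(Y\in A)+4\delta$ for all $\nu,\nu'\in\mathcal V$ and all measurable $A$.*

**Proof.** Choose $m$ so that the last supremum is at most $\delta$. By A.1, there is $R$ such that each of the events
$$G_V=\{\max_{1\le j\le m}V(X_j)\le R\},\qquad G_U=\{\max_{1\le j\le m}U(Y_j)\le R\}$$
has probability at least $1-\delta$ under every $\mathbb P_\nu$. Define

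$$\phi(y_{m+1:\infty})=\lambda^m\{y_{1:m}:\ y\in A,\ \max_{j\le m}U(y_j)\le R\}.$$

Given the signal and $Y_{m+1:\infty}$, the density of $Y_{1:m}$ is at most 1. On $G_V\cap G_U$ it is at least $e^{-m(a+1)R}$. Therefore

$$\mathbb P_\nu(Y\in A)\le E_\nu[1\wedge\phi]+\delta\le E_{\nu'}[\phi;G_V]+4\delta\le e^{m(a+1)R}\,\mathbb P_{\nu'}(Y\in A)+4\delta.\qquad\Box$$

By A.2, $\pi$ and the laws of all the $X_s$ form a regular family. Consequently,

$$\mathbb P_\nu(Y_{1:k}\in A_k)\to1\text{ for }\nu=\pi\text{ or }\nu=\tau_0\quad\Longrightarrow\quad\inf_s\mathbb P(Y_{s+1:s+k}\in A_k)\to1.\tag{3}$$

Given $\mathcal F_s$ and $X_s$, the block $Y_{s+1:s+k}$ has density $p_{X_s}$. So, for any function $q\ge0$ on $\mathcal Y^k$ that is determined by $\mathcal F_s$,

$$E\Big[\frac{q(Y_{s+1:s+k})}{p_{X_s}(Y_{s+1:s+k})}\,\Big|\,\mathcal F_s,X_s\Big]\le\int q\,d\lambda^k.\tag{4}$$

**Lemma 3.** *The observations are mixing under $\mathbb P_\pi$, and $h=-\lim_kk^{-1}E_\pi\log p_\pi(Y_{1:k})$ exists in $[0,\infty)$. For $\delta>0$, each of the following holds w.h.p. as $k\to\infty$, uniformly in $s$ and $N$:*

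- *(a) $p_{\tau_0}(Y_{1:k})\ge e^{-(h+\delta)k}$;*
- *(b) $p_{X_s}(Y_{s+1:s+k})\le e^{-(h-\delta)k}$;*
- *(c) $p_{X_j}(Y_{j+1:k})\le e^{-(k-j)h+\delta k}$ for all $1\le j\le k$;*
- *(d) $Z^N_{s:s+j}\le e^{-jh+\delta k}$ for all $0\le j\le k$.*

**Proof.** By A.2, $\mathbb P(Y_{s+1:s+n}\in A,\ Y_{s+n+m+1:\infty}\in A')$ is within $\beta(m)$ of $\mathbb P(Y_{s+1:s+n}\in A)\,\mathbb P_\pi(Y\in A')$. Letting $s\to\infty$ proves mixing.

Fix a point $(\theta_0,x_0)$ and put $f_0=g_{\theta_0}(\cdot|x_0)$. By A.1, $\log f_0(Y_1)$ is integrable under $\mathbb P_\pi$. Since $p_\pi\le1$, the observations have finite relative entropy rate with respect to the i.i.d. law with density $f_0$. The Shannon–McMillan–Breiman theorem for densities [1] states that, for a stationary ergodic process, the normalised log density ratio then converges to this rate almost surely and in $L_1$. Adding the ergodic average of $\log f_0$ gives $k^{-1}\log p_\pi(Y_{1:k})\to-h$ in both senses.

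(a) Markov's inequality gives $\mathbb P(p_\pi(Y_{1:k})>k\,p_{\tau_0}(Y_{1:k}))\le1/k$. Now use (3).

(b) Because $g\le1$, deleting observations increases their density. Hence $p_{X_s}(Y_{s+1:s+k})\le q(Y_{s+m+1:s+k})$, where $q$ is the density of the shorter block given $X_s$. On $\{q>2p_\pi\}$ we have $q\le2(q-p_\pi)$, so this event has probability at most $2\beta(m)$. Use (3), and let $k\to\infty$ and then $m\to\infty$.

(c) Take a grid ending at $k$, with spacing $\lceil\delta k/(4h+4)\rceil$. Let $j'$ be the first grid point not below $j$. Delete $Y_{j+1:j'}$ and apply Markov's inequality conditionally on $X_j$ and $X_{j'}$. With probability at least $1-1/k$, this gives
$$p_{X_j}(Y_{j+1:k})\le k^2p_{X_{j'}}(Y_{j'+1:k})\quad\text{for all }j.$$
Apply (b), with $\delta/4$, at the boundedly many grid points.

(d) By Lemma 1, the conditional mean of $Z^N_{s:s+j}$ is a probability density determined by $\mathcal F_s$ and evaluated at $Y_{s+1:s+j}$. Apply (4), Markov's inequality and (b) at multiples of the same spacing. Between grid points, use that $Z^N_{s:s+j}$ is non-increasing in $j$. $\Box$

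### 5.3 A lower bound for the estimated likelihood

We first select trajectories that carry enough of the likelihood, while no single partial trajectory is worth too much. For $W:D_\theta\times\mathcal X^k\to[0,1]$ and fixed $y_{1:k}$, put

$$W_0=\int\mu_0(d\theta)\,E_{\theta,\tau_0}\Big[W\prod_{i=1}^kg_\theta(y_i|X_i)\Big],$$
$$W_j(\theta,x_{1:j})=E_{\theta}\Big[W\prod_{i=j+1}^kg_\theta(y_i|X_i)\,\Big|\,X_{1:j}=x_{1:j}\Big],\qquad1\le j\le k.$$

**Lemma 4.** *Let $\delta>0$. With high probability as $k\to\infty$, the data $Y_{1:k}$ admit a function $W$ with*

$$W_0\ge e^{-(h+3\delta)k},\qquad\|W_j\|_\infty\le e^{-(k-j)h+2\delta k}\quad(1\le j\le k).\tag{5}$$

**Proof.** We may take $\delta$ rational. Let $I_r(\theta,x_{1:k},y_{1:k})$ be the indicator that

$$p_{\theta,x_j}(y_{j+1:k})\le e^{-(k-j)r+\delta k}\quad\text{for all }1\le j\le k.$$

For $r\le h$, Lemma 3(c) shows that $I_r(\theta_*,X_{1:k},Y_{1:k})=1$ w.h.p.

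*Case A.3(i).* Fix $\delta'>0$. There is a set $G$ with $\mu_0(G)>0$ on which $K_k\le\delta'k$ for all $k$ beyond some $k_0$. For $\theta\in G$, let $\Lambda_j$ be the likelihood ratio of $\theta_*$ against $\theta$ for $(x_{1:j},y_{1:j})$. We take the version given by a product of one-step ratios, using the absolutely continuous part of each transition. Set

$$W=1_G(\theta)\,e^{-\delta k}\Lambda_k\,1\{\max_{j\le k}\Lambda_j\le e^{\delta k}\}\,I_h(\theta_*,x_{1:k},y_{1:k}).$$

The factor $\Lambda_k/\Lambda_j$ converts the future transitions and likelihoods into those of $\theta_*$, with a possible loss of mass. So $W_j\le e^{-\delta k}\Lambda_j\,p_{x_j}(y_{j+1:k})$. Moreover $W_j$ vanishes unless both constraints hold at time $j$. This gives the bound on $W_j$.

The same change of measure gives

$$W_0=e^{-\delta k}p_{\tau_0}(Y_{1:k})\int_G\mathbb P\big(\max_j\Lambda_j\le e^{\delta k},\ I_h=1\,\big|\,Y_{1:k}\big)\mu_0(d\theta).$$

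The process $1/\Lambda_j$ is a supermartingale under $\mathbb P$. Thus, once $\Lambda_j$ has exceeded $e^{\delta k}$, the conditional probability that $\Lambda_k>e^{\delta k}/2$ is at least $1/2$. Since $E\log^+\Lambda_k\le K_k+1$,

$$\mathbb P(\max_j\Lambda_j>e^{\delta k})\le\frac{2(\delta'k+1)}{\delta k-\log2}.$$

By Markov's inequality, the integral over $G$ is at least $\mu_0(G)/2$, except with probability at most $4\delta'/\delta+o(1)$. Lemma 3(a) now gives (5), because $\delta'$ is arbitrary.

*Case A.3(ii).* We first build a countable family of sequences $(\ell_k)$ of probability densities on $\mathcal Y^k$. For each $L$, let $\phi$ range over a countable $L_1$-dense set of densities on $\mathcal Y^L$. Let $\ell_k$ be the product of $(\phi+f_0^{\otimes L})/2$ over the complete blocks of length $L$, and of $f_0$ over the remaining observations.

For rational $r$, take $W=I_r$. Write $W_0(y)=\int q_\theta(y)\mu_0(d\theta)$, where $q_\theta$ is the density of $Y_{1:k}$ on the event $\{I_r=1\}$ under $\mathbb P_{\theta,\tau_0}$. Define

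$$E_k=\{y:\ \ell_k(y)\ge e^{-(r+2\delta)k},\ W_0(y)<e^{-(r+3\delta)k}\}.$$

Then $\lambda^k(E_k)\le e^{(r+2\delta)k}$, so

$$\int\mu_0(d\theta)\int_{E_k}q_\theta\,d\lambda^k\le e^{-\delta k}.$$

This is summable in $k$. Hence $\int_{E_k}q_\theta\,d\lambda^k\to0$ outside a $\mu_0$-null set. We let $\mathcal N$ be the union of these null sets over the countably many choices of $r$, $\delta$ and $(\ell_k)$. Its construction does not involve $\theta_*$.

Now let $\theta_*\notin\mathcal N$ and choose $r\in(h-\delta,h]$. Take $L$ large and let $\phi$ approach the density $p_\pi$ on $\mathcal Y^L$ almost everywhere. The reverse Fatou lemma, with dominating function $\log2-\log f_0^{\otimes L}$, yields a choice for which

$$-E_\pi\log\tfrac12(\phi+f_0^{\otimes L})(Y_{1:L})<L(h+\delta).$$

By the ergodic theorem along blocks and (3), $\ell_k(Y_{1:k})\ge e^{-(r+2\delta)k}$ w.h.p. Moreover,

$$\mathbb P(Y_{1:k}\in E_k)\le\int_{E_k}q_{\theta_*}d\lambda^k+\mathbb P(I_r=0)\to0.$$

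Together these give the bound on $W_0$. Finally, $W_j\le e^{-(k-j)r+\delta k}$ by the definition of $I_r$. $\Box$

Put $\epsilon_0=1$ and $\epsilon_s=\epsilon$ for $s\ge1$.

**Theorem 1.** *Assume A.1–A.4. Let $A,\delta>0$, and let $k=k_N\to\infty$ with $k\le A\log N$. Then*

$$\lim_{N\to\infty}\ \sup_{s\ge0}\ \mathbb P\big(Z^N_{s:s+k}<\epsilon_se^{-(h+\delta)k}\big)=0.$$

**Proof.** Choose $\delta'>0$ with $3\delta'<\delta$ and $6\delta'A<1-\alpha$. By Lemma 4 and (3), the block $Y_{s+1:s+k}$ admits a function $W$ satisfying (5) with $\delta'$. This holds w.h.p., uniformly in $s$.

Start the reference chain from $\Pi_s^N$. For large $N$, the law of $(\theta_{s+1},x_{s+1})$ dominates

$$\eta^2\epsilon_s\,\mu_0(d\theta)\int\tau_0(dx')\tau_\theta(dx|x').$$

For $s\ge1$ this follows from A.4. For $s=0$ it follows by considering the event of no jitter. Let $\varrho\le1$ be the corresponding Radon–Nikodym derivative, and apply Lemma 1 to

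$$F=\varrho(\theta_{s+1},x_{s+1})\,1\{\text{no jitter at steps }s+2,\dots,s+k\}\,W(\theta_{s+1},x_{s+1:s+k}).$$

We have $\|b_{s+j}\|_\infty\le\|W_j\|_\infty$ and, for large $N$,

$$\mathsf m=\eta^2\epsilon_s(1-\epsilon)^{k-1}W_0\ge\tfrac12\eta^2\epsilon_se^{-(h+3\delta')k}.$$

By Lemma 3(d), the maximum in (2) is at most $R=e^{h-kh+3\delta'k}$ w.h.p. With $u=\mathsf m/2$, the right side of (2) is at most

$$\frac{Ck\,e^{6\delta'k}}{N\epsilon}\le Ck\,N^{6\delta'A-(1-\alpha)}\to0.$$

Since $F\le1$, it follows that $Z^N_{s:s+k}\ge\mathsf m/2$ w.h.p. This exceeds the stated bound for large $k$. $\Box$

The theorem already gives consistent forecasts, without any identifiability. Let $p_t^*$ be the true conditional density of $Y_t$ given $Y_{1:t-1}$, and let $p_t^N=(NM)^{-1}\sum_{i,j}g_{\bar\theta_t^{(i)}}(\cdot|\bar x_t^{(i,j)})$.

**Corollary 1.** *Under A.1–A.4, if $T_N/\log N\to\infty$ then*

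$$\sup_{s\ge0}\frac1{T_N}\sum_{t=s+1}^{s+T_N}E\int|p_t^N-p_t^*|\,d\lambda\to0.$$

**Proof.** Let $H_t=1-\int(p_t^Np_t^*)^{1/2}d\lambda\in[0,1]$ and $k=\lfloor A\log N\rfloor$. Over a window $(s,s+k]$, the product of $e^{H_t}(p_t^N(Y_t)/p_t^*(Y_t))^{1/2}$ has mean at most 1.

Theorem 1 bounds $\prod p_t^N(Y_t)=Z^N_{s:s+k}$ from below. Inequality (4) and Lemma 3(b) bound $\prod p_t^*(Y_t)$ from above. Hence, for each $\delta>0$, we have $k^{-1}\sum H_t\le\alpha/(2A)+\delta$ w.h.p., uniformly in $s$.

Split the longer window into such blocks, use $\int|p_t^N-p_t^*|\,d\lambda\le(8H_t)^{1/2}$, and let $A\to\infty$ and $\delta\to0$. $\Box$

### 5.4 Tightness of the particle system

Theorem 1 leaves open a sudden loss of likelihood, by a factor $\epsilon$, just before a given time. We now exclude this.

**Lemma 5.**

*(a) There is $\vartheta>0$ such that, with $k=\lfloor\vartheta\log N\rfloor$, we have $\inf_t\mathbb P(Z^N_{(t-k)\vee0:t}\ge N^{-\alpha/2})\to1$.*

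*(b) We have $\lim_{R\to\infty}\limsup_N\sup_t\mathbb P((e^V,\Pi_t^N)>R)=0$. The same holds for $\Pi_t$.*

**Proof.** After increasing $b$, the drift inequality of A.1 holds for each step of the reference chain, whether or not it is jittered. Fix $t$ and put $D_i=\sum_{j=i+1}^t(1+U(Y_j))$. All estimates below are uniform in $t$.

*Step 1: the exact flow.* Let $Z_{i:t}(\chi)=\tilde E_\chi\prod_{j=i+1}^tg_j$. Jensen's inequality and A.1 give

$$-\log Z_{i:t}(\chi)\le C_0\big((V,\chi)+D_i\big).\tag{6}$$

Let $\chi_j$, $r\le j\le t$, be the exact filter of the reference chain, started at time $r$ from a law with $(e^V,\chi_r)<\infty$. Put $w_j=\log(e^V,\chi_j)\ge(V,\chi_j)$. Since $g\le1$,

$$w_j\le\rho w_{j-1}+b-\log Z_{j-1:j}(\chi_{j-1}).$$

Sum over $i<j\le t$ and use (6). The sums $S_i=\sum_{j=i}^tw_j$ then satisfy $S_i\le C_1(w_i+D_i)$ for some $C_1>1$.

Substituting $w_i=S_i-S_{i+1}$ gives $S_{i+1}\le\rho_1S_i+D_i$, where $\rho_1=1-1/C_1$. As $S_t=w_t$, we obtain

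$$w_t\le C_1\rho_1^{t-r}w_r+(C_1+1)\sum_{i=0}^{t-1}\rho_1^{t-1-i}D_i.\tag{7}$$

The last term has bounded mean, because $ED_i\le C(t-i)$. The argument also applies with $\epsilon=0$. Taking $r=0$ in that case proves (b) for $\Pi_t$.

*Step 2: a good starting time.* Fix $\vartheta>0$ and put $v_j=\log(e^V,\Pi_j^N)$. Let $\bar V_j$ be the largest value of $V$ among the particles at time $j$. Bounding a maximum of exponentials by their sum gives

$$E\bar V_j\le\log(NM)+\rho E\bar V_{j-1}+b,$$

and similarly $E\bar V_0\le\log(NM)+C$. Hence $\sup_jEv_j=O(\log N)$.

By Lemma 1 and Jensen's inequality, the variable $\xi_j=v_j+\log Z^N_{j-1:j}-\rho v_{j-1}-b$ satisfies $Ee^{\xi_j}\le1$. If $t>2k$, put $s=t-2k$. Summing and using Theorem 1,

$$(1-\rho)\sum_{j=s+1}^{s+k}v_j\le v_s+kb-\log Z^N_{s:s+k}+\sum_{j=s+1}^{s+k}\xi_j^+=O_P(\log N).$$

Since $k^2/\log N\to\infty$, there is w.h.p. a first time $r\in(s,s+k]$ with $v_r\le k$. If $t\le2k$, take $r=0$.

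*Step 3: comparison with the exact flow.* By the ergodic theorem and (3), $D_{(t-2k)\vee0}\le Ck$ w.h.p., with $C$ independent of $\vartheta$. So (6) gives

$$\mathsf m=Z_{r:t}(\Pi_r^N)\ge e^{-C_2k}\quad\text{w.h.p.},$$

where $C_2$ is also independent of $\vartheta$. Choose $\vartheta<\alpha/(2C_2)$.

Apply (2), with $F=R=1$, on each event $\{r=j\}\in\mathcal F_j$. It shows that $Z^N_{r:t}\ge\mathsf m/2$ w.h.p. Since $r\le(t-k)\vee0$, part (a) follows.

Finally, take $\chi_r=\Pi_r^N$ in Step 1. By Lemma 1, the conditional mean of $Z^N_{r:t}(e^V,\Pi_t^N)$ is $\mathsf me^{w_t}$. Either $r=0$, or $w_r\le k\le t-r$. In both cases (7) gives $w_t=O_P(1)$. Markov's inequality proves (b). $\Box$

### 5.5 Parameter identification and uniform convergence

**Theorem 2.** *Assume A.1–A.4. If $B$ is testable, then $E\mu_t^N(B)\to0$ as $N$ and $t$ tend to infinity in any manner. If $f$ is identified, then*

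$$\lim_{N\to\infty}\ \sup_{t\ge1}\ \|(f,\mu_t^N)-(f,\mu_t)\|_p=0.$$

**Proof.** Let $c$ be the constant for $B$ in Definition 1, and take any sequence $t=t_N\to\infty$.

We use the following estimate repeatedly. Let $k\to\infty$ with $k\le t$. Let $\chi$ be an $\mathcal F_{t-k}$-measurable finite measure on $B\times\mathcal X$, with $(e^V,\chi)=O_P(a_N)$. Then

$$\int p_{\theta,x}(Y_{t-k+1:t})\,\chi(d\theta,dx)=O_P\big(a_Ne^{-(h+3c/4)k}\big).\tag{8}$$

Indeed, the block belongs to $A_k$ w.h.p., by (3). Apply (4) to $q=1_{A_k}\int p_{\theta,x}\,d\chi$, whose integral is at most $C(e^V,\chi)e^{-ck}$. Then use Lemma 3(b) with $\delta=c/4$.

Now set

$$k^+=t\wedge\lceil(4\alpha/c)\log N\rceil,\qquad k^-=k^+\wedge\lfloor\vartheta\log N\rfloor.$$

We classify the particles whose parameter lies in $B$ by the last jitter on their ancestral line. In each class, $Q$ denotes its mass under $\Pi_t^N$.

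*A jitter in the last $k^-$ steps.* Lemma 1 gives $E[Z^N_{t-k^-:t}Q]\le k^-\epsilon$. By Lemma 5(a), $Q=O_P(N^{-\alpha/2}\log N)$.

*No jitter in the last $k^+$ steps.* Let $\chi$ be the restriction of $\Pi^N_{t-k^+}$ to $B\times\mathcal X$. Lemma 1, Lemma 5(b) and (8) give

$$Z^N_{t-k^+:t}\,Q=O_P(e^{-(h+3c/4)k^+}).$$

By Theorem 1 with $\delta=c/4$, we get $Q=O_P(e^{-ck^+/2}/\epsilon_{t-k^+})$. If $k^+=t$, the denominator is 1. Otherwise the ratio is at most $N^{-\alpha}$. In either case it tends to zero.

*Intermediate ages.* If $k^-<k^+$, choose integers $k^-=k_0<\dots<k_n=k^+$, with $n$ bounded in $N$, such that

$$(h+c/4)k_{i+1}\le(h+c/2)k_i.$$

Consider the lines with a jitter in the last $k_{i+1}$ steps but none in the last $k_i$. Apply Lemma 1 from time $s=t-k_{i+1}$, and bound the likelihood factors up to time $t-k_i$ by 1.

The conditional mean of $Z^N_{s:t}Q$ is then at most the integral in (8) with $k=k_i$. Here $\chi$ is the law at time $t-k_i$ of the reference chain started from $\Pi_s^N$, restricted to the event that it has been jittered and its parameter is in $B$. A union bound over the time of the jitter and the drift inequality give

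$$(e^V,\chi)\le Ck_{i+1}\epsilon\,(e^V,\Pi_s^N)=O_P(k_{i+1}\epsilon).$$

This factor $\epsilon$ cancels the one in Theorem 1, since $\epsilon_s\ge\epsilon$. We obtain $Q=O_P(k_{i+1}e^{-ck_i/4})=o_P(1)$.

Adding the boundedly many classes proves the first assertion.

For the exact posterior, the numerator of $\mu_t(B)$ in Bayes' formula is $O_P(e^{-(h+3c/4)t})$, by (8). Its denominator is at least $W_0$, and hence at least $e^{-(h+c/4)t}$ w.h.p., by Lemma 4. Thus $\mu_t(B)\to0$ in probability too.

For the second assertion, it suffices to consider subsequences along which $t_N$ either tends to infinity or is constant. In the first case, both integrals converge in probability to $f(\theta_*)$.

In the second case, rescale $f$ to $[0,1]$ and apply (2) with $s=0$ and $R=1$, to $F=f$ and to $F=1$. Jittering changes the corresponding means by at most $t\epsilon$. So $Z^N_{0:t}(f,\mu_t^N)$ and $Z^N_{0:t}$ converge in probability to the numerator and the positive denominator of $(f,\mu_t)$. Boundedness gives convergence in $L_p$. $\Box$

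We next give criteria for testability. The first uses a topological assumption.

**A.5.** The space $D_\theta$ is compact metric, $\mathcal X$ is Polish, and the sets $\{V\le R\}$ are compact. The map $(\theta,x)\mapsto\tau_\theta(\cdot|x)$ is weakly continuous, and $(\theta,x)\mapsto g_\theta(y|x)$ is continuous for each $y$.

**Proposition 1.** *Assume A.1 and A.2.*

*(a) Under A.5, a closed set $B$ is testable if no $\theta\in B$ has an invariant law that produces the same observation law as $\mathbb P_\pi$.*

*(b) Suppose that each $\tau_\theta$ has an invariant law $\pi_\theta$, with $\|\tau_\theta^n(\cdot|x)-\pi_\theta\|\le C\rho_2^n(1+V(x))$ for constants $C$ and $\rho_2<1$ independent of $\theta$. Then $\theta\mapsto E_{\theta,\pi_\theta}\psi(Y_{1:m})$ is identified for every $m$ and every bounded measurable $\psi$.*

The proof is in the Appendix.

### 5.6 Joint estimation of the parameter and the state

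**Theorem 3.** *Assume A.1, A.3, A.4, A.5 and (1). Suppose that no $\theta\ne\theta_*$ has an invariant law that produces the same observation law as $\mathbb P_\pi$. Then, for every bounded continuous $f$ on $D_\theta\times\mathcal X$,*

$$\lim_{N\to\infty}\ \sup_{t\ge1}\ \|(f,\Pi_t^N)-(f,\Pi_t)\|_p=0.$$

**Proof.** Let $\Phi_K^\nu$ be the exact filter with parameter $\theta_*$ and initial law $\nu$, after $K$ observations. We use van Handel's stability theorem [18, Section 5]. For a positive Harris recurrent aperiodic signal and a strictly positive likelihood, it states that $\|\Phi_K^\nu-\Phi_K^\pi\|\to0$ almost surely under $\mathbb P_\nu$, for every $\nu$. Its hypotheses follow from (1) and A.1.

We need a version that is uniform over $\mathcal V_R=\{\nu:(V,\nu)\le R\}$. This family is regular, by (1). Let $m=\lfloor K/2\rfloor$, and let $\Phi^\circ$ be the filter started from $\pi$ at time $m$ and run on $Y_{m+1:K}$.

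Under $\mathbb P_\nu$, the filter $\Phi_K^\nu$ is the conditional mean, given $Y_{1:K}$, of the filter started from $\delta_{X_m}$ at time $m$. By convexity,

$$E_\nu\|\Phi_K^\nu-\Phi^\circ\|\le\|\mathbb P_\nu(X_m\in\cdot)-\pi\|+E_\pi\|\Phi_{K-m}^{\delta_{X_0}}-\Phi_{K-m}^\pi\|.$$

This tends to zero uniformly on $\mathcal V_R$. Lemma 2 lets us change the law of the observations, so

$$\lim_{K\to\infty}\ \sup_{\nu,\nu',\nu''\in\mathcal V_R}E_{\nu''}\|\Phi_K^\nu-\Phi_K^{\nu'}\|=0.\tag{9}$$

Constant times are handled as in Theorem 2. So let $t=t_N\to\infty$, fix $K$, put $s=t-K$, and assume $0\le f\le1$. Define

$$G_f(\theta,x;y_{1:K})=E_{\theta,x}\Big[f(\theta,X_K)\prod_{i=1}^Kg_\theta(y_i|X_i)\Big],$$

and evaluate it at $Y_{s+1:t}$. By (2), (6) and Lemma 5(b),

$$(f,\Pi_t^N)=\frac{(G_f,\Pi_s^N)}{(G_1,\Pi_s^N)}+o_P(1),$$

and the denominator is bounded away from zero in probability.

By A.5, for every $y_{1:K}$ the functions $G_f$ and $G_1$ are uniformly continuous on $D_\theta\times\{V\le R\}$. Lemma 2 shows that their moduli of continuity at $Y_{s+1:t}$ tend to zero in probability, uniformly in $s$.

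By Theorem 2 and Proposition 1(a), $\mu_s^N$ concentrates at $\theta_*$. Lemma 5(b) controls the mass of $\{V>R\}$. We may therefore replace $\theta$ by $\theta_*$ in both integrals. If $\nu^N$ is the state marginal of $\Pi_s^N$, this gives

$$(f,\Pi_t^N)=\big(f(\theta_*,\cdot),\Phi_K^{\nu^N}\big)+o_P(1),$$

where the filter is run on $Y_{s+1:t}$. The same argument applies to $\Pi_t$, with the state marginal $\nu$ of $\Pi_s$.

For large $R$, not depending on $K$, the laws $\nu^N$, $\nu$ and $\delta_{X_s}$ lie in $\mathcal V_R$ with limiting probability as close to one as we wish. Condition on $\mathcal F_s$ and $X_s$, and apply (9). Letting $N$, then $K$, then $R$ tend to infinity completes the proof. $\Box$

## 6 Examples

### 6.1 Unknown dynamics under an arbitrary prior

Consider the Euclidean model

$$X_t=F_\theta(X_{t-1})+\xi_t,\qquad Y_t=H_\theta(X_t)+\xi_t',$$

with independent standard Gaussian noises and Gaussian $\tau_0$. Suppose only that the maps are jointly measurable and that, for fixed $\rho_0<1$ and $C$,

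$$|F_\theta(x)|\le\rho_0|x|+C,\qquad|H_\theta(x)|\le C(1+|x|).$$

A Gaussian integral shows that A.1 holds with $V(x)=c|x|^2$ for small $c$, and $U(y)=|y|^2$. The transitions have a common minorisation on each ball. Harris' theorem [12] therefore gives the bound in Proposition 1(b), and with it (1).

So, for any prior and any jitter satisfying A.4, Theorem 2 applies at almost every $\theta_*$ to every stationary expectation of a bounded function of finitely many observations. The parameter may be infinite-dimensional and the maps may be discontinuous.

### 6.2 The stochastic Lorenz system

Consider $dX=F_\theta(X)\,du+d\mathsf W$, where $\mathsf W$ is a Brownian motion in $\mathbb R^3$ and

$$F_\theta(x)=\big(\mathsf S(x_2-x_1),\ \mathsf Rx_1-x_2-x_1x_3,\ x_1x_2-\mathsf Bx_3\big).$$

Every $\Delta$ time units we observe $k_o(x_1,x_3)$ in non-degenerate Gaussian noise. As in [4], $\tau_0$ is Gaussian with covariance $10I$, and $\theta=(\mathsf S,\mathsf R,\mathsf B,k_o)$ has a uniform prior on $[5,20]\times[18,50]\times[1,8]\times[0.5,3]$. We treat the exact transitions of the diffusion, whereas [4] simulates an Euler scheme.

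**Corollary 2.** *Take $M=N$, $\epsilon=N^{-1/2}$, a fixed truncated Gaussian kernel $\bar\kappa$, and any $\gamma>0$. Let $\theta_*$ be any point of the box, and let $D_*$ be the set of parameters with the same stationary observation law as $\theta_*$. Then the uniform convergence of Theorem 2 holds for every continuous $f$ that is constant on $D_*$. If $D_*=\{\theta_*\}$, the conclusion of Theorem 3 also holds.*

**Proof.** Assumption A.4 is immediate. The function $\mathcal E(x)=x_1^2+x_2^2+(x_3-\mathsf R-\mathsf S)^2$ satisfies $F_\theta\cdot\nabla\mathcal E\le-\mathcal E+C$ and $|\nabla\mathcal E|^2=4\mathcal E$. For $0<c\le1/4$, Itô's formula applied to $\exp(ce^{-(\Delta-u)/2}\mathcal E(X(u)))$ gives

$$E_{\theta,x}\exp\big(c\,\mathcal E(X(\Delta))\big)\le\exp\big(ce^{-\Delta/2}\mathcal E(x)+C\big).$$

Since $\mathcal E(x)/|x|^2\to1$ at infinity, uniformly in $\theta$, A.1 holds with $V(x)=|x|^2/40$ and quadratic $U$.

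Ellipticity and this drift imply geometric ergodicity [14], and hence (1). Continuous dependence of the solution on $(\theta,x)$ gives A.5.

Finally, $|F_\theta(x)-F_{\theta_*}(x)|\le C|\theta-\theta_*||x|$. Girsanov's theorem and the Gaussian observation law give $K_k(\theta)\le Ck|\theta-\theta_*|^2$, so A.3(i) holds. Apply Proposition 1(a). $\Box$

We have not determined whether $D_*$ is always a single point for this sensor.

### 6.3 The forgetting assumption cannot be dropped

**Proposition 2.** *Fix $\alpha\in(0,1)$ and let $M\le N$. There is a model with $D_\theta=\{0,1\}$ and $\theta_*=0$, whose signal is stationary and mixing in the sense of ergodic theory, with the following properties. Assumptions A.1, A.3(i) and A.4 hold, and $\{1\}$ is testable. Yet, along some sequence $t_N$, we have $\mu_{t_N}(\{0\})\to1$ and $\mu_{t_N}^N(\{0\})\to0$ in probability.*

**Proof.** Let $\mathcal X=\{0,1\}^{\mathbb N}$, let $\tau_0=\pi$ be fair coin tossing, and let both transition kernels be the left shift. Take $\mu_0$ uniform, $\bar\kappa=\mu_0$ and $\gamma=1$.

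Under $\theta=0$, the observation is the first bit of the state, flipped with probability $1/4$. Under $\theta=1$, the observations are independent bits with mean $(1+\delta)/2$. The true observations are thus independent fair bits. The listed assumptions hold with $V=0$, and $\mu_t(\{0\})\to1$.

Let $t=\lceil A\log N\rceil$. By Lemma 1, the lines that have been jittered contribute $O_P(t\epsilon)$ to $2^tZ^N_{0:t}\mu_t^N(\{0\})$.

Given the data and the initial particles, the mean contribution of the other lines is at most an average of $NM$ products $\prod_{j\le t}2g_0(Y_j|x_j)$. The square root of each product has expectation $\varkappa^t$, where $\varkappa=(\sqrt{3/2}+\sqrt{1/2})/2<1$. The square root of the average therefore has mean at most $N\varkappa^t$. Choose $A$ so that this is at most $1/N$. Then

$$2^tZ^N_{0:t}\,\mu_t^N(\{0\})=O_P(N^{-\alpha}\log N).$$

Now choose $\delta>0$ so that $((1+\delta)/(1-\delta))^t\le N^{\alpha/2}$ for large $N$. Apply (2) to the indicator of the lines with parameter 1 that have never been jittered. For large $N$, we have $\mathsf m\ge2^{-t}(1-\delta)^t/4$.

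The process $2^jZ^N_{0:j}$ is a nonnegative martingale with mean 1, so it stays below $t$ w.h.p. We may therefore take $R=2t\,2^{-t}(1+\delta)^t$. With $u=\mathsf m/2$, we obtain $2^tZ^N_{0:t}\ge N^{-\alpha/2}/8$ w.h.p. Dividing the two estimates proves the claim. $\Box$

## 7 Conclusions

With rare restarts, the nested particle filter converges uniformly over time, for identified functions of the parameter, under conditions of the kind used to prove consistency of the exact posterior. These are tail bounds, forgetting at the true parameter, and the existence of tests. No stability of the parameter posterior is needed. In identifiable Feller models satisfying the hypotheses of Theorem 3, the state is tracked uniformly over time as well.

Our conclusions differ in form from those stated in [4]. The errors are averaged over data generated by the model, the test functions must be identified, and no rate is given. Rates and misspecified data are not treated here.

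## Appendix: proof of Proposition 1

Suppose that $\psi$ is a bounded function of $m$ observations with $E_\pi\psi=1$, and put $\Psi_L=\sum_{j=1}^{L-m+1}\psi(Y_{j:j+m-1})$. We claim that $B$ is testable if, for some $c_0\ge1$ and all large $L$,

$$E_{\theta,x}\Psi_L\le-2L+c_0V(x)\qquad(\theta\in B,\ x\in\mathcal X).\tag{10}$$

Let $b_1=b/(1-\rho)$. By A.1 and Jensen's inequality, $E_{\theta,x}e^{uV(X_L)}\le e^{u(\rho^LV(x)+b_1)}$ for $0\le u\le1$. Fix a large $L>2m$ with $\rho^L\le1/2$ and $2c_0b_1\le L$. Then fix $0<\omega\le1/(4c_0)$ with $\omega\|\Psi_L\|_\infty^2\le L$. The Cauchy–Schwarz inequality and Hoeffding's lemma give

$$\log E_{\theta,x}e^{\omega\Psi_L+2\omega c_0V(X_L)}\le\omega E_{\theta,x}\Psi_L+\omega^2\|\Psi_L\|_\infty^2+\omega c_0(V(x)+2b_1)\le2\omega c_0V(x).$$

Let $A_k$ be the event that the sum of $\Psi_L$ over the first $n=\lfloor k/L\rfloor$ blocks is at least $nL/2$. Iterating the last inequality gives $\mathbb P_{\theta,x}(A_k)\le e^{V(x)-\omega nL/2}$. The ergodic theorem gives $\mathbb P_\pi(A_k)\to1$. This proves the claim.

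*Part (a).* The pair $(\theta,X_t)$ is a Feller chain on $B\times\mathcal X$. By A.1 and A.5, its invariant laws form a compact convex set. By Scheffé's lemma, $(\theta,x)\mapsto E_{\theta,x}\psi$ is continuous for every bounded measurable function $\psi$ of finitely many observations. The corresponding stationary observation laws therefore form a convex set $\mathcal C$, compact in the topology generated by these functions.

The true stationary observation law is ergodic. If it belonged to $\mathcal C$, it would equal almost every component of its disintegration over $\theta\in B$, contrary to the hypothesis. The Hahn–Banach theorem and an affine rescaling now give $\psi$ with $E_\pi\psi=1$ and expectation at most $-3$ on $\mathcal C$.

Put $R=\|\psi\|_\infty+2$. For large $L$, we have $E_{\theta,x}\Psi_L\le-2L$ whenever $\theta\in B$ and $V(x)\le RL$. To see this, suppose there were counterexamples with $L\to\infty$. For each, average the laws of $(\theta,X_j)$ over $0\le j\le L-m$. These averages have bounded $V$-moments, so they have a limit point. That limit is invariant and gives $\psi$ expectation at least $-2$, a contradiction.

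When $V(x)>RL$, inequality (10) is trivial. So (10) holds with $c_0=1$.

*Part (b).* It suffices to treat the set on which $E_{\theta,\pi_\theta}\psi\le E_\pi\psi-\delta$, and then the same set for $-\psi$. Rescale so that $E_\pi\psi=1$ and $E_{\theta,\pi_\theta}\psi\le-3$ on this set. Summing the geometric bound gives

$$E_{\theta,x}\Psi_L\le-3(L-m+1)+C(1+V(x)),$$

which implies (10). $\Box$
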